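# Dilation Rates and Minimax Matching between Distinct Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dilation method covers an identified set by enlarging the model by the minimax matching distance $W_\infty$ between sample and population. For bounded densities on $\mathbb R^d$, this distance is at least of order $n^{-1/d}$. We determine how much enlargement is needed in the bounded measurement error model, where the boundary of the identified set is $W_\infty(P,\nu)$. Let $P\ne\nu$ have densities bounded above and away from zero on a common convex body. For every such pair, replacing $P$ by the empirical distribution causes an expected error of exact order $n^{-1/2}$ if $d=2$ and $n^{-2/(d+1)}$ if $d\ge4$. If $d=3$, the error is at most of order $n^{-1/2}(\ln n)^{3/4}$, and this is sharp in the worst case on the cube. For $d\ge4$, no estimator or uniformly valid confidence region improves the worst case rate on the cube by more than a logarithmic factor. Under a uniqueness and smoothness condition, a root-$n$ central limit theorem holds in every dimension $d\geq 2$, and it can be centered at the true value only when $d=2$.

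JEL Classification: C13, C14, C15.

Keywords: Partial identification, dilation, bottleneck matching, $\infty$-Wasserstein distance, minimax rates.

## Introduction

Models with multiple equilibria, censoring or measurement error often predict a set of outcomes for each value of the unobservables. A parameter value is then compatible with the data when the observed and latent distributions can be matched within the predicted sets (Galichon and Henry, 2011; Beresteanu, Molchanov and Molinari, 2011). With finitely many outcomes, this requirement is a finite list of moment inequalities, to which Chernozhukov, Hong and Tamer (2007) applies. With several continuous outcomes there is one inequality for each closed set, and it is not clear how precisely the identified set can be learned.

Galichon and Henry (2013) handle this case by dilating the predictions of the model. The radius is meant to exceed the minimax matching distance $W_\infty(P_n,P)$ between the empirical and true distributions. For uniform $P$ on the cube, this distance has order $n^{-1/2}(\ln n)^{3/4}$ when $d=2$ (Leighton and Shor, 1989) and $(\ln n/n)^{1/d}$ when $d\ge3$ (Shor and Yukich, 1991). García Trillos and Slepčev (2015) extend the upper bounds to other densities, and Cheng, Otto, Palmieri and Wachtel (2026) refine the planar analysis.

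The boundary of an identified set, however, is determined by a matching between two *different* distributions. For smooth average costs, such problems converge faster than the matching of a sample to its own population (Chizat et al., 2020; Manole and Niles-Weed, 2024; see also Kato and Wang, 2026). Those results concern Wasserstein distances of finite order. For $W_\infty$ between distinct densities in dimension $d\geq2$, we know of no earlier rate beyond the triangle inequality, and of no limit distribution. The closest work is Jog (2021), who uses parallel volumes to bound the sample complexity of a related zero-one cost.

This paper supplies both the rates and the limit distribution. Suppose $P$ and $\nu$ have densities bounded above and away from zero on a common convex body, and $W_\infty(P,\nu)$ is bounded away from zero. The results compare with the classical ones as follows.

| Dimension | $W_\infty(P_n,P)$, uniform $P$ | $\mathbb E\lvert W_\infty(P_n,\nu)-W_\infty(P,\nu)\rvert$ | Attained by |
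|---|---|---|---|
| $d=2$ | $n^{-1/2}(\ln n)^{3/4}$ | $n^{-1/2}$ | every pair |
| $d=3$ | $(\ln n/n)^{1/3}$ | $n^{-1/2}(\ln n)^{3/4}$ | worst case on the cube |
| $d\ge4$ | $(\ln n/n)^{1/d}$ | $n^{-2/(d+1)}$ | every pair |

The Leighton–Shor logarithm thus leaves dimension two and reappears in dimension three. For $d\geq3$, the necessary dilation is smaller than the classical one by a power of $n$. For $d\ge4$, we show that no procedure has a better worst case exponent. Uniform root-$n$ inference is therefore impossible in a correctly specified model with one parameter and no covariates. Yet the fluctuations around a deterministic center are of order at most $n^{-1/2}$ in every dimension, and they are asymptotically normal under a uniqueness and smoothness condition.

Section 1 sets out the model and its critical sets. Section 2 proves the matching rates. Section 3 gives the limit distribution, feasible confidence regions and the efficiency bound. Section 4 treats two samples and more general incomplete models, and a short conclusion follows.

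## 1. Identified set and critical sets

We write $B(x,s)$ for the closed Euclidean ball, $|A|$ for volume, and $A^s=\{x:\operatorname{dist}(x,A)\le s\}$. The distance $W_\infty(\mu,\nu)$ is the smallest $s$ for which there exist $Y\sim\mu$ and $U\sim\nu$ with $|Y-U|\le s$ almost surely.

**Assumption 1** (Bounded measurement error). The observable $Y$ and the latent $U$ take values in a compact convex set $\Omega\subset\mathbb R^d$ with nonempty interior, $d\ge2$. Their distributions $P$ and $\nu$ have densities on $\Omega$ with values in $[1/M,M]$, and $\nu$ is known. The model is $Y\in B(U,\theta)$ almost surely.

The error may depend on $U$ in any way. The identified set is $\Theta_I=[r,\infty)$, where $r=W_\infty(P,\nu)$.

**Assumption 2** (Separation). $r\ge\underline r>0$.

**Assumption 3** (Sampling). $Y_1,Y_2,\dots$ are independent draws from $P$, and $P_n=n^{-1}\sum_{i\le n}\delta_{Y_i}$.

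Put $\hat r_n=W_\infty(P_n,\nu)$. A dilation of radius $\eta$ yields the region $[\hat r_n-\eta,\infty)$, which covers $\Theta_I$ exactly when $\eta\ge\hat r_n-r$. Unless stated otherwise, the positive constants $c,C$ and the meaning of "$n$ large" depend only on $(\Omega,M,\underline r)$.

By Strassen (1965), for probability measures on $\Omega$,
$$W_\infty(\mu,\nu)\le s\iff \mu(A)\le\nu(A^s)\ \text{ for all compact }A\subseteq\Omega.\tag{1.1}$$
For nonempty compact $A\subseteq\Omega$, let $V_A(s)=\nu(A^s)$. Fix $\kappa>0$ such that balls of radius $\underline r/4$ centered in $\Omega$ have mass at least $2\kappa$ under $P$ and $\nu$. The next lemma uses the contraction argument of Kneser (1951); see also Stachó (1976).

**Lemma 1** (Shells). *For $\underline r/4\le s\le t$,*
$$c(t-s)(1-V_A(t))\le V_A(t)-V_A(s)\le C(t-s).\tag{1.2}$$
*If $\nu$ has a Lipschitz density, there is $\beta>0$, independent of $A$, such that $V_A(s)$ is a concave function of $s^\beta$ on this range.*

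*Proof.* For nonempty closed $S\subseteq\Omega$, the $L^1$ Poincaré inequality on $\Omega$, applied to $(1-\operatorname{dist}(\cdot,S)/\delta)_+$, gives
$$\nu(S^\delta)-\nu(S)\ge c\,\delta\min\{\nu(S),1-\nu(S^\delta)\}.\tag{1.3}$$
Taking $S=A^s\cap\Omega$, which has mass at least $2\kappa$, proves the first inequality.

Let $a(z)$ be a Borel choice of nearest point to $z$ in $A$. For $0<\lambda\le1$, set
$$\Phi_\lambda(z)=\lambda z+(1-\lambda)a(z).$$
Since $\langle z-z',a(z)-a(z')\rangle\ge0$, we have $|\Phi_\lambda z-\Phi_\lambda z'|\ge\lambda|z-z'|$. Hence $|\Phi_\lambda E|\ge\lambda^d|E|$ for Borel $E$. The map $\Phi_\lambda$ sends $\Omega$ into itself and multiplies the distance to $A$ by $\lambda$. Thus $|A^s|\ge(s/t)^d|A^t|$. This proves the second inequality, as we may assume $t\le\operatorname{diam}\Omega$.

If the density $q$ of $\nu$ is Lipschitz, then $q(\Phi_\lambda z)\ge\lambda^{\beta-d}q(z)$ on $\Omega$ for some $\beta\geq d$. Therefore $V_A(\lambda t)-V_A(\lambda s)\ge\lambda^\beta(V_A(t)-V_A(s))$. So $s^{1-\beta}V_A'(s)$ is nonincreasing where defined, which gives the concavity. ∎

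**Definition 1** (Critical set). A nonempty compact $A\subseteq\Omega$ is *critical* if $P(A)=\nu(A^r)<1$.

By (1.1) and (1.2), every critical $A$ and every probability measure $\mu$ on $\Omega$ satisfy
$$\mu(A)-P(A)\le C\,(W_\infty(\mu,\nu)-r)_+.\tag{1.4}$$

Choose $0<\tau\le\underline r/2$ with $C\tau\le\kappa/4$ in (1.2), and let $I=[r-\tau,r+\tau]$. Let $\mathcal A$ be the class of nonempty compact $A\subseteq\Omega$ with $V_A(r)\le1-\kappa/2$. For $s\in I$, define
$$H_s(\mu)=\max_{A\in\mathcal A}\{\mu(A)-V_A(s)\}.$$
Call $\mu$ *spread* if $\mu(B(u,\underline r/2))\ge\kappa$ for all $u\in\Omega$. The measure $P$ is spread. By Hoeffding's inequality on an $\underline r/4$-net, so is $P_n$, except with probability $Ce^{-cn}$.

**Proposition 1** (Reduction). *The maximum is attained, and for $s\le t$ in $I$,*
$$c(t-s)\le H_s(\mu)-H_t(\mu)\le C(t-s).\tag{1.5}$$
*If $\mu$ is spread and $s\in I$, then $W_\infty(\mu,\nu)\le s$ if and only if $H_s(\mu)\le0$. Critical sets exist, belong to $\mathcal A$, and have $P$-mass in $[\kappa,1-\kappa]$.*

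*Proof.* Suppose $\mu$ is spread, $s\in I$, $V_A(s)<1$ and $\mu(A)\ge V_A(s)$. Then $A$ misses a ball $B(u,s)$ with $u\in\Omega$. Hence $V_A(s)\le\mu(A)\le1-\kappa$, and $A\in\mathcal A$ by the choice of $\tau$. Thus $\mathcal A$ contains all critical sets and all sets violating (1.1). This proves the equivalence and, with $\mu=P$ and $s<r$, shows that $\mathcal A$ is nonempty.

By (1.2), $A\mapsto V_A(s)$ is continuous in the Hausdorff metric, so $\mathcal A$ is compact. The map $A\mapsto\mu(A)$ is upper semicontinuous, so the maximum is attained. For $A\in\mathcal A$ we have $V_A\le1-\kappa/4$ on $I$, so (1.2) gives (1.5). The equivalence now yields $H_r(P)=0$, and its maximizers are critical. ∎

## 2. Matching rates

Define
$$\varepsilon_n=\begin{cases}n^{-1/2},&d=2,\\ n^{-1/2}(\ln n)^{3/4},&d=3,\\ n^{-2/(d+1)},&d\ge4.\end{cases}$$

**Theorem 1** (Matching Rate Theorem). *Under Assumptions 1–3, the following hold for large $n$.*

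*(i) There is a nonrandom $r_n$ such that*
$$c\,n^{-2/(d+1)}\le r_n-r\le C\varepsilon_n,\qquad \mathbb P(|\hat r_n-r_n|>x)\le Ce^{-cnx^2}\quad(x>0).$$
*In particular, $\mathbb E|\hat r_n-r|\le C\varepsilon_n$.*

*(ii) If $d\ne3$, then $\mathbb E|\hat r_n-r|\ge c\varepsilon_n$. If $d\ge4$, then almost surely $c\varepsilon_n\le\hat r_n-r\le C\varepsilon_n$ for all but finitely many $n$.*

*(iii) Let $\nu$ be uniform on $[0,1]^3$. For each large $n$, there is a $P$ with density in $[1/8,8]$ and $r=1/4$ such that $\mathbb E(\hat r_n-r)_+\ge c\varepsilon_n$.*

No smoothness of the densities or of an optimal matching is required. The upper bound rests on the fact that $A^r$ is a union of large balls, however irregular $A$ may be. The lower bound in (i) comes from thin caps that the sample leaves empty. Part (iii) requires a distribution whose critical sets branch at every scale.

### 2.1. Unions of balls

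Fix $\rho>0$ and let $\mathcal S$ be the class of sets $Z^\rho$ with $Z\subset\mathbb R^d$ compact. For the empirical distribution $\nu_n$ of $n$ independent draws from $\nu$, put $\Delta_n=\sup_{S\in\mathcal S}|\nu_n(S)-\nu(S)|$.

**Proposition 2** (Discrepancy). *$\mathbb E\Delta_n\le C\varepsilon_n$ for large $n$, with constants that also depend on $\rho$. If $d=2$, the class $\mathcal S$ is $\nu$-Donsker.*

For $d\neq3$, the proof reduces to the classical entropy calculation for convex sets (see Dudley, 1982). For $d=3$, it reduces to the ellipsoid argument that Talagrand (2014) uses for the Leighton–Shor theorem.

*Proof.* **Step 1: convex functions.** Only $Z\subseteq\Omega^\rho$ matters. Cover $\Omega^\rho$ by finitely many balls $B(z_k,\rho/2)$, and let $Z_k=Z\cap B(z_k,\rho/2)$. We may fix which $Z_k$ are nonempty, as there are finitely many patterns. The set $Z_k^\rho$ is star-shaped about $z_k$. Its radial function is the restriction to the unit sphere of
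$$R_k(v)=\max_{a\in Z_k-z_k}\Big\{\langle a,v\rangle+\sqrt{\langle a,v\rangle^2+(\rho^2-|a|^2)|v|^2}\Big\}.$$
This function is convex, positively homogeneous and $\Lambda$-Lipschitz, with $\Lambda=3\rho/2$.

Restrict each $R_k$ to the $2d$ hyperplanes $v_i=\pm1$. This describes $S=Z^\rho$ by a list $\mathbf h_S$ of boundedly many convex functions on $\mathbb R^{d-1}$. Polar coordinates give
$$|S\triangle S'|\le C\|\mathbf h_S-\mathbf h_{S'}\|_{L^1([-1,1]^{d-1})}.\tag{2.1}$$

Uniformly bounded, uniformly Lipschitz convex functions on this cube have sup-norm entropy at most $C\delta^{-(d-1)/2}$ (Bronshtein, 1976). So for each $j\geq0$ there is $\mathcal S_j\subset\mathcal S$, of log-cardinality at most $C2^{(d-1)j}$, whose lists form a $4^{-j}$-net. If $S'\in\mathcal S_j$ approximates $S$, then $S\triangle S'$ lies in a union $D_j(S')$ of radial shells, which depends only on $(j,S')$ and has volume at most $C4^{-j}$.

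For $d=2$, the $L^2(\nu)$ bracketing entropy at scale $\delta$ is therefore $O(1/\delta)$. Its square root is integrable at zero, so $\mathcal S$ is Donsker (Ossiander, 1987).

Choose $J$ with $2^{(d+1)J}\asymp n$. Each $S\in\mathcal S_J$ has approximations $S_j\in\mathcal S_j$, with $S_J=S$, such that
$$|S\triangle S_j|\le C4^{-j}e_j(S),\tag{2.2}$$
where so far $e_j(S)=1$.

**Step 2: better approximations when $d=3$.** We enlarge the nets $\mathcal S_j$, $j<J$, within the same entropy bound, so that $\sum_je_j(S)^2\le C$.

For a function $h$ in a list, let $h^\flat(z)=\min_x\{h(x)+|x-z|^2/2\}$ be its Moreau envelope. It is $\Lambda$-Lipschitz and has a $1$-Lipschitz gradient. At $z=x+\nabla h(x)$ the minimum is attained at $x$. Hence, for any other such function $\tilde h$,
$$h(x)-\tilde h(x)\le (h^\flat-\tilde h^\flat)(x+\nabla h(x)).$$
The map $x\mapsto x+\nabla h(x)$ does not decrease distances, so it sends Lebesgue measure to a measure with density at most one. Integrating positive parts and exchanging $h$ and $\tilde h$ gives
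$$\|h-\tilde h\|_{L^1([-1,1]^2)}\le\|h^\flat-\tilde h^\flat\|_{L^1([-1-\Lambda,1+\Lambda]^2)}.$$
Multiply the envelopes by a fixed smooth cutoff equal to one on the larger square, and view them as functions on a torus. The resulting lists $\mathbf g_S$ are bounded in the Sobolev space $H^2$. By (2.1), $|S\triangle S'|\le C\|\mathbf g_S-\mathbf g_{S'}\|_2$.

Split $\mathbf g_S$ into dyadic Fourier blocks $i=0,1,\dots$. Block $i$ has dimension at most $C4^i$ and norm at most $C4^{-i}a_i$, where we can take $a_i\in\{1,2^{-1},\dots,2^{-i}\}$ and $\sum_ia_i^2\le C$.

For each $i\le j$ and each possible $a_i$, take a net of the corresponding ball with relative precision $8^{i-j}$. Discard the blocks $i>j$. The approximating lists have log-cardinality at most $C\sum_{i\le j}4^i(j-i+1)\le C4^j$. The error is at most $C4^{-j}e_j(S)$, where
$$e_j(S)=\sum_i2^{-|i-j|}a_i.$$
Young's inequality gives $\sum_je_j(S)^2\le C$. Replacing each approximating list by a nearest $\mathbf g_{S'}$ with $S'\in\mathcal S_J$ at most doubles the error for $S\in\mathcal S_J$. This proves (2.2) with the new $e_j$.

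**Step 3: chaining.** Set $S_{-1}=\varnothing$ and $e_{-1}=1$. Apply Bernstein's inequality to all differences of indicators from consecutive nets, and to all the sets $D_J(S')$. A union bound shows that, for $x\ge1$ and with probability at least $1-Ce^{-x}$,
$$\Delta_n\le Cx\Big\{4^{-J}+\frac{2^{(d-1)J}}n+\frac1{\sqrt n}\max_{S\in\mathcal S_J}\sum_{j=0}^J2^{(d-3)j/2}\sqrt{e_j(S)+e_{j-1}(S)}\Big\}.$$
The first two terms have order $n^{-2/(d+1)}$. The sum is bounded if $d=2$, and is $O(2^{(d-3)J/2})$ if $d\ge4$. If $d=3$, it is $O(J^{3/4})$ by Hölder's inequality. Integration in $x$ completes the proof. ∎

Until Section 4.2 we take $\rho=\underline r/2$, so that $A^s\in\mathcal S$ for $s\in I$.

### 2.2. Bounds for every pair

*Proof of Theorem 1 (i) and (ii).* Let $b_n=\mathbb EH_r(P_n)$. As in Li and Henry (2022), we transfer the sampling variation to the latent variables. Enlarge the probability space so that the pairs $(Y_i,U_i)$ are i.i.d., with $U_i\sim\nu$ and $|Y_i-U_i|\le r$. Then
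$$P_n(A)-\nu(A^r)\le(\nu_n-\nu)(A^r)\quad\text{for all compact }A,\tag{2.3}$$
and Proposition 2 gives $b_n\le C\varepsilon_n$.

For the lower bound, we adapt the empty cap argument for random polytopes (Bárány and Larman, 1988). Fix a critical set $A$, and put $\delta=n^{-2/(d+1)}$ and $\lambda=r/(r+\tau)$. By (1.2), the shell $E=\Omega\cap(A^{r+\tau}\setminus A^{r+\tau-\delta})$ has mass at least $c\delta$. So does its image $\Phi_\lambda E\subseteq A^r\cap\Omega$.

Let $u=\Phi_\lambda(z)$ with $z\in E$. Write $R=\operatorname{dist}(z,A)$ and $u-z=te$, where $|e|=1$. Then $t=(1-\lambda)R\ge c$ and $r-\delta\le\lambda R\le r$. If $u+w\in A$ and $|w|\le r$, then $|te+w|\ge R=t+\lambda R$. Squaring gives
$$\langle e,w\rangle\ge\lambda R-\frac{r^2-\lambda^2R^2}{2t}\ge r-C\delta .$$
So $A\cap B(u,r)$ lies in a spherical cap of height $C\delta$, and its $P$-mass is at most $C\delta^{(d+1)/2}=C/n$. With probability at least $c$, it contains no observation.

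Let $A'$ be the set of observations in $A$. We have shown that $\mathbb E\,\nu(A^r\setminus (A')^r)\ge c\delta$. Except with probability at most $(1-\kappa)^n$, the set $A'$ is nonempty and so belongs to $\mathcal A$. In that case,
$$H_r(P_n)\ge(P_n-P)(A)+\nu(A^r\setminus(A')^r).$$
Hence $b_n\ge c\delta$.

By (1.5), for large $n$ the equation $\mathbb EH_s(P_n)=0$ has a unique root $r_n\in I$, and $cb_n\le r_n-r\le Cb_n\leq\tau/2$. Suppose $P_n$ is spread and $x\le\tau/2$. By Proposition 1, $|\hat r_n-r_n|>x$ implies $|H_{r_n}(P_n)|\ge cx$. Changing one observation changes $H_{r_n}(P_n)$ by at most $1/n$, so McDiarmid's inequality gives the tail bound in (i). The bound extends to all $x$ because $|\hat r_n-r_n|$ is bounded.

For $d\ge4$, part (ii) follows from (i) and the Borel–Cantelli lemma. For $d=2$, it follows from (1.4), since $\mathbb E((P_n-P)(A))_+\ge cn^{-1/2}$ for a critical $A$. ∎

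### 2.3. Branching critical sets

In this subsection $\nu$ is uniform on $[0,1]^d$, $d\geq3$, and $r=1/4$. Write points as $(x,z)\in\mathbb R^{d-1}\times\mathbb R$, and let $\Omega'=(0,1)^{d-1}$.

Call $g:\mathbb R^{d-1}\to[1/4,1/2]$ *admissible* if it is $C^2$, is constant outside $\Omega'$, and has $\|D^2g\|\le1$ in Frobenius norm. Let $A_g=\{(x,z)\in\Omega:z\le g(x)\}$. The next lemma makes a nested family of such sets critical, and shows that suitable patchworks of them are then critical too.

**Lemma 2** (Branching). *Let $h_0\le\dots\le h_N$ be admissible, with $h_0\equiv1/4$ and $h_N\equiv1/2$. There is a $P$ with density in $[2^{-d},2^d]$ and $W_\infty(P,\nu)=1/4$ that has the following property.*

*Let $g$ be a random admissible function taking finitely many values, and let $h$ be a random member of the chain. Suppose $(g,\nabla g,D^2g)(x)$ and $(h,\nabla h,D^2h)(x)$ have the same distribution for almost every $x$. Then $A_g$ is almost surely critical.*

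*Proof.* For admissible $g$, let $\mathbf n_g$ be the upward unit normal to its graph, and set
$$X_g(x)=x-\frac{r\nabla g(x)}{\sqrt{1+|\nabla g(x)|^2}},\qquad g^+(v)=\max_{|x-v|\le r}\big\{g(x)+\sqrt{r^2-|x-v|^2}\big\}.$$
The derivative of $X_g$ is within $1/4$ of the identity. So $X_g$ is a diffeomorphism that preserves $\Omega'$, with Jacobian $J_g\in[2^{-d},2^d]$. The maximum defining $g^+(v)$ is interior, and its first order condition is $v=X_g(x)$. Hence
$$\big(X_g(x),g^+(X_g(x))\big)=(x,g(x))+r\,\mathbf n_g(x),$$
and $A_g^r\cap\Omega$ is the part of $\Omega$ below the graph of $g^+$.

Interpolate the chain linearly to obtain admissible functions $h_t$, $t\in[0,N]$. For noninteger $t$, the envelope theorem gives $(\partial_th_t^+)(X_{h_t}(x))=\partial_th_t(x)\geq0$. Put the measure
$$m(dx,dt)=J_{h_t}(x)\,\partial_th_t(x)\,dx\,dt$$
on $\Omega'\times[0,N]$, and pair $y=(x,h_t(x))$ with $u=y+r\,\mathbf n_{h_t}(x)$. By change of variables, the image of $m$ under $u$ is Lebesgue measure on $\Omega'\times[1/2,3/4]$. Its image under $y$ has density in $[2^{-d},2^d]$ on $\Omega'\times[1/4,1/2]$.

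Pair each remaining $u=(x,z)$ with $(x,z/2)$ if $z<1/2$, and with $(x,2z-1)$ if $z>3/4$. This defines $P$ and a coupling $\pi$ of $P$ and $\nu$ with $|y-u|\le r$. Since graphs are null sets,
$$P(A_{h_t})=\tfrac12+m(\Omega'\times[0,t])=\nu(A_{h_t}^r).$$
The case $t=0$ shows that $W_\infty(P,\nu)=r$.

Let $f$ be the density of $P$. For admissible $g$,
$$0\le\nu(A_g^r)-P(A_g)=\int_{\Omega'}\Big\{\Big(g+\frac r{\sqrt{1+|\nabla g|^2}}\Big)J_g-\int_0^{g(x)}f(x,z)\,dz\Big\}dx.$$
The integrand depends only on $x$ and $(g,\nabla g,D^2g)(x)$. The expectation for the random $g$ therefore equals that for $h$, which is zero. A nonnegative variable with mean zero vanishes almost surely. ∎

We now take $d=3$ and combine the lemma with a greedy multiscale search in the style of Leighton and Shor (1989).

*Proof of Theorem 1 (iii).* **Step 1: a tree of surfaces.** Let $\ell_j=2^{-19j}$, and let $L\asymp\ln n$ be the largest integer with $\ell_L^4\ge n^{-1/2}$. Put $\eta=c_0L^{-1/2}$, with $c_0$ small. For $1\le j\le L$, divide $\Omega'$ into squares of side $\ell_j$, the cells of level $j$.

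Let $\psi(x)=\prod_ix_i^3(1-x_i)^3$ on $\Omega'$, and $\psi=0$ elsewhere. This function has a Lipschitz Hessian. To a cell $Q$ of level $j$ with lower corner $x_Q$, attach the bump
$$\psi_Q(x)=\eta\,\ell_j^2\,\psi\big((x-x_Q)/\ell_j\big).$$

Call a cell of level $j$ *eligible* if, for each $1\le i<j$, it is at distance at least $32^{i-j}\ell_i$ from the boundary of its ancestor of level $i$. At each level, ineligible cells have total area at most $\sum_{k\ge1}8\cdot32^{-k}<1/3$.

On an eligible cell $Q'$ that is $k$ levels below a cell $Q$ of level $i$, we have $\psi_Q\ge2^{-36k}\eta\ell_i^2$ and $\psi_{Q'}\le2^{-38k}\eta\ell_i^2$. Consequently,
$$\sum_{Q'\subsetneq Q,\ Q'\text{ eligible}}\psi_{Q'}\le\psi_Q/3.\tag{2.4}$$

Given signs $\sigma_Q=\pm1$, define $g_0\equiv3/8$ and $g_j=g_{j-1}+\sum_Q\sigma_Q\psi_Q$. The sum runs over the *active* cells of level $j$, meaning the eligible cells on which $\|D^2g_{j-1}\|\le1/2$ throughout. Each $g_j$ is admissible. Whether a cell is active depends only on the signs of its active ancestors.

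On a cell $Q$ of level $j$, the oscillation of $D^2g_{j-1}$ is at most $C\eta$, and $\int_QD^2\psi_Q=0$. Expanding the square gives
$$\int\|D^2g_j\|^2\le\int\|D^2g_{j-1}\|^2+C\eta^2\le Cc_0^2.$$
A cell that fails the Hessian condition has $\|D^2g_{j-1}\|\ge1/4$ throughout. For small $c_0$, such cells have total area at most $1/3$. So, whatever the signs, at least $\ell_j^{-2}/3$ cells of level $j$ are active.

**Step 2: all these surfaces are critical.** For $\omega\in\{-1,1\}^L$, let $h_\omega$ be the function $g_L$ obtained by giving the sign $\omega_k$ to each active cell with exactly $k-1$ active strict ancestors.

These functions increase in the lexicographic order. Indeed, if $\omega$ and $\omega'$ first differ at $k$, the two constructions agree at a point $x$ until the $k$th active cell containing $x$. If there is such a cell, its sign determines the order at $x$, by (2.4).

Add the constants $1/4$ and $1/2$ to this chain, and take $P$ from Lemma 2. Compare $h_\omega$ for uniform $\omega$ with $g_L$ for independent fair signs. In both, the successive active cells containing a given point receive independent fair signs. The lemma shows that $A_{g_L}$ is critical for every choice of signs.

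**Step 3: choosing the signs.** Let $\Pi$ be a Poisson process with intensity $nP$, and let $\zeta=\Pi/n-P$. Proceed level by level. For an active cell $Q$ of level $j$, inspect the region
$$T_Q=\{(x,z):x\in Q,\ |z-g_{j-1}(x)|<\psi_Q(x)/2\},$$
and set $\sigma_Q=1$ if $\zeta(T_Q)>0$ and $\sigma_Q=-1$ otherwise.

By (2.4), all later surfaces and inspected regions avoid $T_Q$. Thus $T_Q\subset A_{g_L}$ if $\sigma_Q=1$, and the two sets are disjoint otherwise. Given the past inspections, $\Pi$ is still Poisson on the uninspected part of $\Omega$. Therefore
$$\mathbb E\,\zeta(A_{g_L})=\mathbb E\sum_{Q\text{ active}}\zeta(T_Q)_+ .$$
We have $nP(T_Q)\ge cn\eta\ell_j^4\ge1$, so each term has conditional mean at least $c\ell_j^2\sqrt{\eta/n}$. Summing over cells and levels,
$$\mathbb E\,\zeta(A_{g_L})\ge cL\sqrt{\eta/n}\ge cL^{3/4}n^{-1/2}.$$

The measures $\Pi/n$ and $P_n$ can be coupled at expected total variation distance at most $n^{-1/2}$. Hence $\mathbb E\max_\sigma(P_n-P)(A_{g_L})\ge c\varepsilon_n$, and (1.4) completes the proof. ∎

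## 3. Confidence regions

### 3.1. Limit distribution

**Assumption 4** (Unique critical set). The density of $\nu$ is Lipschitz, and all critical sets coincide up to null sets. Let $A_*$ be the support of the restriction of $P$ to any of them. The function $V_{A_*}$ is differentiable at $r$.

By (1.1), $A_*$ is itself critical, and it is contained in every critical set. Write $p=P(A_*)$ and $v=V_{A_*}'(r)$. By (1.2), $v>0$.

**Example 1** (Distortion in one coordinate). Let $\nu$ be uniform on the cube. Suppose the density of $P$ depends only on the last coordinate, whose distribution function is $F$, and that $|F(t)-t|$ has a unique maximizer $t_*$. The map $T$ that replaces $y_d$ by $F(y_d)$ is an optimal matching. For critical $A$, the events $Y\in A$ and $T(Y)\in A^r$ agree almost surely. Off the hyperplane $y_d=t_*$ we have $|T(y)-y|<r$, so $A$ is both open and closed there. Only one side of the hyperplane is critical. Thus Assumption 4 holds, with $v=1$ and $p(1-p)=F(t_*)(1-F(t_*))$.

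**Theorem 2** (Central limit theorem). *Under Assumptions 1–4, in every dimension $d\geq2$,*
$$\sqrt n\,(\hat r_n-r_n)\Rightarrow N\big(0,\ p(1-p)/v^2\big).$$
*The center $r_n$ can be replaced by $r$ if and only if $d=2$.*

The linearization uses the Efron–Stein inequality, as del Barrio and Loubes (2019) do for the quadratic cost.

*Proof.* **Step 1: stability.** Work on an event of probability one on which three things hold: $P_n$ is eventually spread, $\hat r_n\to r$, and $P_n$ converges weakly to $P$ after restriction to $A_*$ and to its complement.

Let $s_n\to r$, and let $A_n$ attain $H_{s_n}(P_n)$. If $A_n\to A$ in the Hausdorff metric along a subsequence, then along it
$$P(A)-V_A(r)\ge\limsup H_{s_n}(P_n)\ge\lim\{P_n(A_*)-V_{A_*}(s_n)\}=0.$$
So $A$ is critical. It contains $A_*$ and differs from it by a null set. By compactness,
$$P_n(A_n\setminus A_*)\to0,\qquad\nu(A_n^r\triangle A_*^r)\to0,\qquad\max_{y\in A_*}\operatorname{dist}(y,A_n)\to0.\tag{3.1}$$

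For each such limit $A$, we have $V_A\ge V_{A_*}$, with equality at $r$. Since $V_A$ is concave in $s^\beta$, it is differentiable at $r$ with derivative $v$. Along the subsequence, $V_{A_n}\to V_A$ uniformly on $I$. By concavity, difference quotients and one-sided derivatives of $V_{A_n}$ at points tending to $r$ converge to $v$.

Eventually $H_{\hat r_n}(P_n)=0$. The difference $H_{r_n}(P_n)-H_{\hat r_n}(P_n)$ lies between the values of $V_A(\hat r_n)-V_A(r_n)$ at the two corresponding maximizers. Therefore
$$H_{r_n}(P_n)=(v+o(1))(\hat r_n-r_n)\quad\text{almost surely}.\tag{3.2}$$

**Step 2: linearization.** Let $A_n$ be a measurable maximizer at $r_n$, and let $D_n=\{y\in\Omega:B(y,r_n)\subseteq A_n^r\}$. Since $r_n\ge r$, adding a point of $D_n$ to $A_n$ changes neither $A_n^r$ nor $A_n^{r_n}$.

Let $y$ be a Lebesgue density point of $A_*$. Every open ball of radius $r$ whose closure contains $y$ meets $A_*$. By compactness, $B(y,r)\subseteq A_*^{r-\delta}$ for some $\delta>0$. By (3.1), $y\in D_n$ eventually. Hence $P(A_*\setminus D_n)\to0$ almost surely.

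Put $R=H_{r_n}(P_n)-(P_n-P)(A_*)$, which has mean zero. Let $R^{(i)}$ be its value when $Y_i$ is replaced by an independent copy $Y_i'$. In the new maximum, use $A_n\cup\{Y_i'\}$ if $Y_i'\in D_n$, and $A_n$ otherwise. This gives
$$n(R-R^{(i)})\le 1\{Y_i\in A_n\setminus A_*\}+1\{Y_i'\in A_*\setminus D_n\}.$$
By the Efron–Stein inequality and dominated convergence,
$$n\operatorname{Var}R\le n\sum_i\mathbb E(R-R^{(i)})_+^2\le2\,\mathbb E\{P_n(A_n\setminus A_*)+P(A_*\setminus D_n)\}\to0 .$$
Thus
$$H_{r_n}(P_n)=(P_n-P)(A_*)+o_P(n^{-1/2}).\tag{3.3}$$
Together with (3.2), this proves the limit law.

**Step 3: the center.** If $d\ge3$, then $\sqrt n(r_n-r)\ge c$ by Theorem 1, so the center cannot be changed to $r$.

If $d=2$, let $A_n$ attain $H_r(P_n)$. By (2.3), (3.1) and the Donsker property,
$$(P_n-P)(A_*)\le H_r(P_n)\le(\nu_n-\nu)(A_n^r)=(\nu_n-\nu)(A_*^r)+o_P(n^{-1/2}).$$
The events $Y_i\in A_*$ and $U_i\in A_*^r$ are nested and equally likely, so $(\nu_n-\nu)(A_*^r)=(P_n-P)(A_*)$ almost surely. Hence (3.3) also holds with $r$ in place of $r_n$. By (1.5), $r_n-r=o(n^{-1/2})$. ∎

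### 3.2. Feasible dilations

Consider the regions $\Theta_n=[\hat r_n-\eta_n,\infty)$, and call $r-\hat r_n+\eta_n$ their *excess length*.

**Proposition 3** (Feasible radii). *Let Assumptions 1–3 hold.*

*(i) If $\eta_n=a_n\varepsilon_n$ with $a_n\to\infty$, then $\Theta_n$ covers $\Theta_I$ with probability tending to one, uniformly over the class. Its excess length is $O_P(a_n\varepsilon_n)$.*

*(ii) Let $d\ge4$, $m\to\infty$ and $m/n\to0$. The subsample radius $\eta_n=\hat r_m-\hat r_n$ gives the same uniform coverage, with excess length $O_P(m^{-2/(d+1)})$.*

*(iii) Let $d=2$ and let Assumption 4 hold. Almost surely, for all large $n$ there is a nonempty subset $\hat A$ of the sample with $P_n(\hat A)=V_{\hat A}(\hat r_n)<1$. Let $\hat p=P_n(\hat A)$, let $\hat v$ be the right derivative of $V_{\hat A}$ at $\hat r_n$, and let $z_{1-\alpha}$ be the standard normal quantile. For fixed $P$, the radius*
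$$\eta_n=\frac{z_{1-\alpha}\sqrt{\hat p(1-\hat p)}}{\hat v\sqrt n}$$
*gives coverage tending to $1-\alpha$.*

*Proof.* Part (i) follows from Theorem 1 and Markov's inequality. For (ii), Theorem 1 gives
$$0\leq 2(\hat r_n-r)\le C\varepsilon_n\le c\varepsilon_m\le\hat r_m-r\le C\varepsilon_m$$
with probability tending uniformly to one.

For (iii), intersect a maximizer of $H_{\hat r_n}(P_n)$ with the sample to obtain $\hat A$. Conversely, any such $\hat A$ is a maximizer, by the proof of Proposition 1. Step 1 of the last proof gives $\hat p\to p$ and $\hat v\to v$, and Theorem 2 applies. ∎

### 3.3. Efficiency bound

**Theorem 3** (Efficiency bound). *Let $d\ge4$ and let $\nu$ be uniform on $[0,1]^d$. Let $\mathcal P$ be the class of $P$ satisfying Assumptions 1 and 2 with $M=2^{d+1}$ and $\underline r=1/8$. There is $c>0$ such that the following hold with*
$$\delta_n=c\,n^{-2/(d+1)}(\ln n)^{-(d-1)/(d+1)}.$$

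*(i) Every sequence of estimators $t_n$ satisfies*
$$\liminf_n\ \sup_{P\in\mathcal P}\mathbb P\big(|t_n-W_\infty(P,\nu)|\ge\delta_n/2\big)\ge1/2.$$

*(ii) Suppose the regions $\Theta_n$ satisfy $\liminf_n\inf_{P\in\mathcal P}\mathbb P(\Theta_I\subseteq\Theta_n)\ge1-\alpha$. Then, along some sequence in $\mathcal P$, they contain a point at distance at least $\delta_n$ from $\Theta_I$ with probability at least $1-\alpha-o(1)$.*

Niles-Weed and Rigollet (2022) bound the risk for finite order Wasserstein distances by a reduction to total variation. Here Lemma 2 supplies an exact reduction.

We use the following moment matching fact (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). For each integer $L\geq1$, there are two distributions on $[-1/2,1/2]$ with the same first $L$ moments whose mean absolute values differ by at least $c/L$.

*Proof.* **Step 1: a family of distributions.** Let $x_0$ be the center of $\Omega'$. Place $2k\asymp\ell^{1-d}$ disjoint cubes $Q\subset\Omega'$ of small side $\ell$ within distance $1/32$ of $x_0$. Define the bumps $\psi_Q$ as in Section 2.3, now with $\eta$ a small constant.

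Take $P$ and $\pi$ from the proof of Lemma 2, for the chain
$$h_0\equiv1/4,\qquad h_1=1/4+\sum_Q\psi_Q,\qquad h_2\equiv1/2.$$
Adding any subset of the bumps to $h_0$ gives a critical set. To see this, compare a uniformly random subset with a fair choice between $h_0$ and $h_1$. The lenses $R_Q=\{(x,z):1/4<z\le1/4+\psi_Q(x)\}$ all have the same mass $w\asymp\ell^{d+1}$.

Let $D$ be the ball of radius $1/32$ centered at $(x_0,3/8)$. For small $\ell$, every point of $D$ is within $1/4$ of all points of the lenses and of their partners under $\pi$. Let $\mu$ be uniform on $D$, and let $\mu'$ be its image under $(x,z)\mapsto(x,z/2)$. Thus $\mu'$ lies below the lenses, $\mu$ lies above them, and $\pi$ pairs latent mass distributed as $\mu$ with observed mass distributed as $\mu'$.

Group the cubes into $k$ pairs. Give the two cubes of pair $i$ the coefficients $\xi_Q=\xi_i$ and $\xi_Q=-\xi_i$, where $|\xi_i|\le1/2$. For $0\le s\le kw$, define
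$$P_\xi=P+\sum_Q\xi_Q\,P|_{R_Q}+s(\mu-\mu'),\qquad\Gamma(\xi)=w\sum_{i=1}^k|\xi_i|.$$
As $s=O(\ell^2)$, the density bounds of $\mathcal P$ hold for small $\ell$. Separation holds because $P_\xi(A_{h_0})=1/2-s>3/8$.

**Step 2: the reduction.** Apply (1.4) to the critical set that uses the bumps with $\xi_Q>0$. This gives
$$\Gamma>s\ \Longrightarrow\ W_\infty(P_\xi,\nu)\ge1/4+c(\Gamma-s).\tag{3.4}$$

Suppose instead that $\Gamma\le s$. Delete from $\pi$ a fraction $(\xi_Q)_-$ of the pairs with $y\in R_Q$, for each $Q$. Also delete, proportionally, a mass $s$ of the pairs with $u\in D$. The unmatched part of $P_\xi$ consists of $s\mu$ and a mass $\Gamma$ in the lenses. The unmatched part of $\nu$ consists of $s\mu$ and a mass $\Gamma$ among the partners of the lenses.

Match each of the two masses $\Gamma$ with $\Gamma\mu$ on the other side, and match $(s-\Gamma)\mu$ with itself. All distances are at most $1/4$, so
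$$\Gamma\le s\ \Longrightarrow\ W_\infty(P_\xi,\nu)\le1/4.\tag{3.5}$$

**Step 3: two priors.** Take $L=\lceil8\ln n\rceil$, and choose $\ell$ so that $c\ln n\le2nw\le\ln n$. Draw the $\xi_i$ independently from one or the other of the moment matching distributions. The two means of $\Gamma$ differ by at least
$$ckw/L\asymp(\ln n/n)^{2/(d+1)}/\ln n.$$
The standard deviations are at most $w\sqrt k=o(kw/L)$. Let $s$ be the midpoint of the two means. By (3.4) and (3.5), with probability tending to one, $W_\infty(P_\xi,\nu)\le1/4$ under one prior and $W_\infty(P_\xi,\nu)\ge1/4+\delta_n$ under the other.

Let $N_i^\pm$ count the observations in the two lenses of pair $i$. The likelihood depends on $\xi$ only through the factor $\prod_i(1+\xi_i)^{N_i^+}(1-\xi_i)^{N_i^-}$. The two mixture densities therefore coincide whenever $N_i^++N_i^-\le L$ for all $i$. Each of these sums is binomial with mean $2nw$, so the exceptional event has probability at most $k(e/8)^L\to0$.

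The total variation distance between the two mixtures thus tends to zero. Comparing the event $\{t_n\le1/4+\delta_n/2\}$ under them proves (i). Comparing the event $\{1/4\in\Theta_n\}$ proves (ii). ∎

## 4. Extensions

We extend the rates to the case where $\nu$ is also sampled, and the upper bounds to other incomplete models.

### 4.1. Two samples

Let $U_1',\dots,U_n'$ be an independent sample from $\nu$, with empirical distribution $\nu_n'$ and discrepancy $\Delta_n'$. The bottleneck matching length is
$$\tilde r_n=W_\infty(P_n,\nu_n')=\min_\sigma\max_i|Y_i-U'_{\sigma(i)}|,$$
where $\sigma$ ranges over permutations.

**Proposition 4** (Bipartite matching). *Under Assumptions 1–3, for large $n$,*
$$\mathbb E|\tilde r_n-r|\le C\varepsilon_n,\qquad\mathbb E(\hat r_n-\tilde r_n)_+\le Cn^{-1/2}.$$
*Hence the order $\varepsilon_n$ is attained by every pair if $d\ge4$, and in the worst case on the cube if $d=3$.*

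*Proof.* By Theorem 1, Proposition 2 and McDiarmid's inequality, we may discard an event of probability $Ce^{-cn}$ and assume that $P_n$ is spread, $|\hat r_n-r|\le\tau/2$, and $\Delta_n'$ is below a small constant.

By (1.5), some $s\in I$ with $s\le\hat r_n+C\Delta_n'$ has $H_s(P_n)\le-\Delta_n'$. Suppose $P_n(A)>\nu_n'(A^s)$. Then $A$ misses a ball of radius $s$ centered in $\Omega$, so $V_A(s)\le1-\kappa+\Delta_n'$ and $A\in\mathcal A$. This gives $H_s(P_n)>-\Delta_n'$, a contradiction. Thus $\tilde r_n\le\hat r_n+C\Delta_n'$.

Next let $A$ attain $H_{\hat r_n}(P_n)=0$, and put $K_n=\sup_{s\in I}|(\nu_n'-\nu)(A^s)|\le\Delta_n'$. By (1.1) and (1.2), $\tilde r_n\ge\hat r_n-CK_n$. The sets $A^s$ are nested, so the Dvoretzky–Kiefer–Wolfowitz inequality, applied given the first sample, yields $\mathbb EK_n\le Cn^{-1/2}$. Theorem 1 completes the proof. ∎

### 4.2. General incomplete models

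Keep $\Omega$ and $\nu$ as in Assumption 1, and let $P$ be any distribution on a compact metric space $\mathcal Y$. Let $\Theta\subset\mathbb R^k$ be bounded, and consider the model
$$Y\in G(U;\theta)=\{y:\varphi(y,U,\theta)\le0\}.$$
Let $W(\mu,\theta)$ be the minimum, over couplings of $\mu$ and $\nu$, of the essential supremum of $\varphi(\cdot,\cdot,\theta)$. Then $\Theta_I=\{\theta:W(P,\theta)\le0\}$.

**Assumption 5** (Round model). The function $\varphi$ is continuous, and is Lipschitz in $(u,\theta)$ uniformly in $y$. There are $\rho,\kappa>0$ such that:

(i) each set $\{u\in\Omega:\varphi(y,u,\theta)\le0\}$ equals $\Omega\cap Z^\rho$ for some compact $Z$, and has $\nu$-mass at least $\kappa$;

(ii) $P(G(u;\theta))\ge\kappa$ for all $u$ and $\theta$.

**Theorem 4** (Round models). *Let Assumptions 3 and 5 hold, and put $t=K\max\{\varepsilon_n,\sqrt{\ln n/n}\}$, with $K$ a sufficiently large constant depending on the model. With probability tending to one,*
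$$\Theta_I\subseteq\{\theta:W(P_n,\theta)\le2t\}\subseteq\{\theta:W(P,\theta)\le4t\}.$$

The rate depends on the latent dimension $d$, whatever the dimension of the observables. This parallels the lower complexity adaptation of Hundrieser, Staudt and Munk (2024) for average costs. If $\Theta_I\neq\varnothing$ and $W(P,\theta)\ge c\operatorname{dist}(\theta,\Theta_I)$ outside $\Theta_I$, the middle set is within Hausdorff distance $Ct$ of $\Theta_I$.

*Proof.* Constants may now depend on the model. Fix $\theta$. For nonempty compact $A\subseteq\mathcal Y$, let $N_s(A)=\{u\in\Omega:\min_{y\in A}\varphi(y,u,\theta)\le s\}$. Strassen's theorem gives (1.1) for $W(\cdot,\theta)$, with $N_s(A)$ in place of $A^s$. By the Lipschitz condition and (1.3),
$$\nu(N_{s+t}(A))-\nu(N_s(A))\ge ct\,\{1-\nu(N_{s+t}(A))\},\qquad s\ge0.\tag{4.1}$$

Suppose $\theta\in\Theta_I$. Couple the sample with an i.i.d. latent sample so that $Y_i\in G(U_i;\theta)$. For nonempty subsets $A$ of the sample, $N_0(A)$ is the trace on $\Omega$ of a member of $\mathcal S$. Hence $P_n(A)\le\nu(N_0(A))+\Delta_n$.

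Except with probability $Cn^de^{-cn}$, we have $P_n(G(u;\theta))\ge\kappa/2$ at all points $u$ of a $1/n$-net of $\Omega$. If $P_n(A)>\nu(N_t(A))$, then $A$ misses one of these sets, so $\nu(N_t(A))\le1-\kappa/2$. Then (4.1) forces $\Delta_n>ct$. For large $K$, Proposition 2 and McDiarmid's inequality give
$$\mathbb P(W(P_n,\theta)>t)\le n^{-cK^2}+Cn^de^{-cn}.$$

Suppose instead that $W(P,\theta)>4t$, and fix $A$ with $P(A)>\nu(N_{4t}(A))$. This set misses some $G(u;\theta)$, so $P(A)\le1-\kappa$. By (4.1), $\nu(N_{3t}(A))<P(A)-ct$. Hoeffding's inequality gives $\mathbb P(W(P_n,\theta)\le3t)\le n^{-cK^2}$.

Apply these bounds on $1/n$-nets of $\Theta_I$ and of $\{\theta:W(P,\theta)>4t\}$, which have $O(n^k)$ points. Since $W(\mu,\cdot)$ is Lipschitz uniformly in $\mu$, both inclusions follow. ∎

## Conclusion

Minimax matching between distinct densities, bounded above and away from zero on a common convex body, has its own convergence rates and has critical dimension three. In the measurement error model with $d\geq3$, valid confidence regions need a dilation that is polynomially smaller than the distance between sample and population. With two outcomes and under Assumption 4, an asymptotically exact root-$n$ region is available. With four or more, the exponent $2/(d+1)$ describes the plug-in error for every pair, and no uniformly valid method has a better worst case exponent.

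Three questions are not settled here. A logarithmic gap remains between Theorems 1 and 3. In dimension three, our lower bound concerns the plug-in statistic and uses a distribution that depends on $n$, so another estimator might attain the root-$n$ rate. Finally, for $d\ge4$ we have determined the order of $\hat r_n-r$ but have not shown that $n^{2/(d+1)}(\hat r_n-r)$ converges.

## References

Bárány, I., and Larman, D. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35.

Beresteanu, A., Molchanov, I., and Molinari, F. (2011). Sharp identification regions in models with convex moment predictions. *Econometrica*, 79.

Bronshtein, E. (1976). ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17.

Cai, T., and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

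Cheng, X., Otto, F., Palmieri, M., and Wachtel, A. (2026). A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680.

Chernozhukov, V., Hong, H., and Tamer, E. (2007). Estimation and confidence regions for parameter sets in econometric models. *Econometrica*, 75.

Chizat, L., Roussillon, P., Léger, F., Vialard, F.-X., and Peyré, G. (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 33.

del Barrio, E., and Loubes, J.-M. (2019). Central limit theorems for empirical transportation cost in general dimension. *Annals of Probability*, 47.

Dudley, R. (1982). Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 61.

Galichon, A., and Henry, M. (2011). Set identification in models with multiple equilibria. *Review of Economic Studies*, 78.

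Galichon, A., and Henry, M. (2013). Dilation bootstrap. *Journal of Econometrics*, 177. arXiv:2102.04457.

García Trillos, N., and Slepčev, D. (2015). On the rate of convergence of empirical measures in ∞-transportation distance. *Canadian Journal of Mathematics*, 67.

Hundrieser, S., Staudt, T., and Munk, A. (2024). Empirical optimal transport between different measures adapts to lower complexity. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 60.

Jog, V. (2021). Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications. *IEEE Transactions on Information Theory*, 67.

Kato, K., and Wang, B. (2026). Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713.

Kneser, M. (1951). Über den Rand von Parallelkörpern. *Mathematische Nachrichten*, 5.

Leighton, T., and Shor, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9.

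Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Li, L., and Henry, M. (2022). Finite sample inference in incomplete models. arXiv:2204.00473.

Manole, T., and Niles-Weed, J. (2024). Sharp convergence rates for empirical optimal transport with smooth costs. *Annals of Applied Probability*, 34.

Niles-Weed, J., and Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability*, 15.

Shor, P., and Yukich, J. (1991). Minimax grid matching and empirical measures. *Annals of Probability*, 19.

Stachó, L. (1976). On the volume function of parallel sets. *Acta Scientiarum Mathematicarum*, 38.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36.

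Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.
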